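\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Fock}{\mathcal{F}}
\newcommand{\coh}{\operatorname{coh}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Sm}{\operatorname{Sm}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{Intrinsic Coherence and Sharp Sampling Densities\\ for Reconstruction in Arbitrary Coordinates}
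\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a sampling theorem for generic sums of $r$ atoms from an arbitrary irreducible cone, observed in random coordinates of an arbitrary basis. If the cone is preserved by an irreducible linear group and the sums have $D$ degrees of freedom, then $(1+o(1))D$ samples determine the signal up to finitely many choices as soon as $r/\log D\to\infty$. This holds in every basis, with no incoherence assumption, and the constant one is optimal. Cones without symmetry are covered through a basis-free version of coherence. Using a Brascamp--Lieb inequality for Hilbert functions, we show that reconstruction at the same density is unique for low-rank matrices, distance matrices, and ordinary, symmetric and alternating tensors.
\end{abstract}

\section{Introduction}
\subsection{Compressed Sensing, Superposition, and the Nyquist Rate}
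A signal with $D$ degrees of freedom cannot be recovered from fewer than $D$ numbers. This is the analogue of the Nyquist rate in compressed sensing. For signals on an algebraic variety, generic linear measurements attain it~\cite{KT,BGMV}. Often, however, the possible measurements form a fixed list of $n$ coordinates, and we see a random subset of them.

Kir\'aly and Theran~\cite{KT} gave a problem-independent treatment of this situation. They attach to a variety $\Y\subseteq\CC^n$ a \emph{coherence} $\coh(\Y)\ge\dim\Y/n$, and show that a sampling rate of $C\coh(\Y)\log n$ determines a generic point up to finitely many choices. Three factors separate this from the Nyquist rate $\dim\Y/n$: the constant, the logarithm, and the excess coherence of the chosen coordinates. They close by asking for which signal spaces the logarithm can be removed, and which rate recovers a linear fraction of the coordinates. Cruickshank, Mohammadi, Nixon and Tanigawa~\cite[Section~9.1]{CMNT} ask for the threshold in the case of secant varieties.

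Sharp answers in the literature concern particular problems in their standard coordinates. They include distance matrices of $N$ points in fixed dimension~\cite{LNPR} and in dimension $o(\sqrt N)$~\cite{PP}, and tensors of fixed rank~\cite{HT}. The proofs use the combinatorics of graphs and hypergraphs. For low-rank matrices in a general operator basis, Gross~\cite{Gross} gives efficient recovery, at the cost of a coherence factor and a squared logarithm.

We show that all three factors disappear for a reason common to these problems: the signal is a \emph{sum of many atoms} from one irreducible family. For such signals, one more sample can be exchanged for one more atom, in a precise sense. Iterating this exchange produces a binomial tail bound, whatever the atoms and the coordinates are.

\subsection{The Sampling Model}
Let $\X\subseteq\CC^n$ be an irreducible algebraic cone of positive dimension. Its points are the \emph{atoms}. The signal space is the secant variety
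\[
\X_r=\overline{\{x_1+\dots+x_r\;;\;x_1,\dots,x_r\in\X\}}.
\]
For example, if the atoms are the matrices of rank one, then the signals are the matrices of rank at most $r$.

Each index in $[n]=\{1,\dots,n\}$ is put into a random set $S$ independently with probability $\rho$, the \emph{sampling rate}. We write $\Omega:\CC^n\to\CC^S$ for the coordinate projection. An irreducible variety $\Y$ is \emph{finitely reconstructible} from $S$ if $\Y\cap\Omega^{-1}(\Omega(y))$ is finite for generic $y\in\Y$. It is \emph{uniquely reconstructible} if this set is $\{y\}$ for generic $y$. Generic means outside a proper subvariety, which can be chosen to work for all $S$ at once. The results therefore also apply to almost every member of a polynomially parameterized, Zariski dense family of real signals.

We call a variety \emph{isotropic} if the group of invertible linear maps preserving it has no invariant subspaces except $0$ and $\CC^n$. Rank-one matrices and rank-one tensors are examples. Isotropy does not refer to the coordinates, and the group need not permute them. So a statement about isotropic varieties holds in every basis, orthogonal or not.

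\subsection{Contributions}
\begin{itemize}
\item A sampling theorem for sums of arbitrary atoms, in terms of a basis-free coherence, with no unspecified constants.
\item Finite reconstruction at the Nyquist rate, in every basis, for isotropic atoms and for atoms whose secant varieties have the expected dimension.
\item Unique reconstruction for all isotropic cones with a logarithmic overhead, and without overhead for the standard matrix and tensor models.
\item An all-or-nothing law for the fraction of recoverable coordinates of a sum of isotropic atoms.
\end{itemize}

\subsection{Main theorem: intrinsic coherence and reconstruction}
The \emph{intrinsic coherence} of an irreducible variety $\Y\subseteq\CC^n$ is the largest proportion of a fixed linear space that is occupied by a generic tangent space:
\[
\eta(\Y)=\max_{0\ne K\subseteq\CC^n}\ \min_{y\in\Sm(\Y)}\frac{\dim(T_y\Y\cap K)}{\dim K}.
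\]
Here $K$ runs over linear subspaces and $\Sm(\Y)$ is the smooth locus. Our main result is the following.

\begin{Thm}\label{Thm:main}
Let $\X\subseteq\CC^n$ be an irreducible cone. Put $\eta_s=\eta(\X_s)$ and $\kappa=\coh(\spn\X)\le1$. Let $0<\rho<1$, and let $r\le R$ be such that $\eta_s<1$ for $r\le s<R$. Then $\X_r$ is finitely reconstructible except with probability at most
\[
n\,\eta_r\prod_{s=r}^{R-1}\left(\kappa\cdot\frac{\eta_s}{1-\eta_s}\cdot\frac{1-\rho}{\rho}\right).
\]
\end{Thm}

Every rank $s$ with $\eta_s<\rho$ contributes a factor smaller than one. The numbers $\eta_s$ can be controlled for three large classes of atoms.

\begin{Thm}\label{Thm:classes}
Let $\X\subseteq\CC^n$ be an irreducible cone, let $c\ge1$, and let $P$ be the probability that $\X_r$ is not finitely reconstructible.
\begin{enumerate}
\item[(i)] Suppose that $\X$ is isotropic, and put $D=\dim\X_r$. If $\rho\ge cD/n$, then
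\[P\le D\,(ce^{1-c})^r.\]
\item[(ii)] Suppose that $\dim\X_m=m\dim\X$ for some $m\ge r$. If $\rho\ge cr/m$, then
\[P\le (rn/m)\,(ce^{1-c})^r.\]
\item[(iii)] Suppose that $\X$ is preserved by a group of diagonal matrices which acts on the $n$ coordinates by distinct characters. If $t\in\mathbb N$ and $\rho\ge c\cdot\coh(\X_{r+t})$, then $P\le n\,c^{-t}$.
\end{enumerate}
\end{Thm}

In part (i), an expected number of
\begin{equation}\label{eq:samples}
\rho n\ \ge\ D\left(1+\sqrt{\frac{2\lambda}{r}}+\frac{\lambda}{r}\right)
\end{equation}
samples gives $P\le De^{-\lambda}$. So the logarithm is divided by the number of atoms, and the Nyquist rate is reached once $r/\log D\to\infty$. We do not need to know the value of $D$.

Part (ii) assumes no symmetry. It gives the Nyquist rate under the same condition on $r$ whenever $m$ can be taken asymptotic to $n/\dim\X$. This is possible, for instance, for any smooth projective variety embedded by a high power of an ample line bundle~\cite{AH}. Part (iii) covers all atoms parameterized by distinct monomials. It replaces the bound $C\coh(\X_r)\log n$ of~\cite{KT} by $(1+\varepsilon)\coh(\X_{r+t})$ with $t=O(\varepsilon^{-1}\log n)$.

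The next two theorems pass from finite to unique reconstruction. Write
\[B(\Y)=12\dim\Y+4\log_2\deg\Y.\]

\begin{Thm}\label{Thm:unique}
An isotropic irreducible cone $\Y\subseteq\CC^n$ is uniquely reconstructible except with probability at most $B(\Y)\,e^{-\rho n/B(\Y)}$.
\end{Thm}

We call $\X$ \emph{quadratic} if it is the closure of the image of a homogeneous quadratic map. We say that $\X$ has \emph{non-degenerate Gauss map} if the map $[x]\mapsto T_x\X$ on the projectivization of $\X$ is generically finite. The latter holds for the cone over any smooth non-linear projective variety~\cite{Zak}.

\begin{Thm}\label{Thm:sharpunique}
Let $\X\subseteq\CC^n$ be an isotropic irreducible cone. Put $D'=\dim\X_{r+1}$, and let $\rho\ge cD'/n$ with $c\ge1$. Then $\X_r$ is uniquely reconstructible except with probability at most
\begin{enumerate}
\item[(i)] $D'(ce^{1-c})^{r+1}$, if $\X$ is quadratic;
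\item[(ii)] $D'(ce^{1-c})^{r+1}+2B(\X)\,e^{-\rho n/B(\X)}$, if $\X$ has non-degenerate Gauss map and $D'=(r+1)\dim\X$.
\end{enumerate}
\end{Thm}

Here $D'\le(1+1/r)\dim\X_r$, and the extra term in (ii) involves the complexity $B(\X)$ of a single atom only.

\subsection{Applications}
In the three statements below, $\varepsilon>0$ is fixed.

\paragraph{Low-Rank Matrices in Any Basis}
Let $A_1,\dots,A_{ab}$ be an arbitrary basis of the $(a\times b)$ matrices. The coordinates of a matrix $M$ are the numbers $\operatorname{tr}(A_i^\top M)$.

\begin{Thm}\label{Thm:matrices}
Suppose that $r/\log(a+b)\to\infty$ and $\rho\,ab\ge(1+\varepsilon)\,r(a+b-r)$. Then a generic matrix of rank $r$ is uniquely reconstructible with probability $1-o(1)$, uniformly over all bases.
\end{Thm}

For example, if $r/\log N\to\infty$, then almost every quantum state of rank $r$ in dimension $N=2^q$ is determined, among matrices of rank at most $r$, by $(1+o(1))\,r(2N-r)$ random Pauli expectation values. The bounds in~\cite{Gross,Liu} come with algorithms, but exceed this number by powers of $\log N$.

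\paragraph{Tensors in Any Basis}
Fix $k\ge3$. Let $\X$ be the cone of decomposable tensors in one of the spaces $\CC^{N_1}\otimes\dots\otimes\CC^{N_k}$, $\Sym^k\CC^N$ or $\bigwedge^k\CC^N$. Let $n$ be the dimension of that space and $d=\dim\X$.

\begin{Thm}\label{Thm:tensors}
Suppose that $r+1\le n/d-d$, that $r/\log d\to\infty$, and that $\rho n\ge(1+\varepsilon)\,rd$. Then a generic tensor of rank $r$ is uniquely reconstructible with probability $1-o(1)$, uniformly over all bases.
\end{Thm}

\paragraph{Distance Matrices}
Squared distances are the coordinates of a Gram matrix in one particular non-orthogonal basis. So they need no separate argument.

\begin{Thm}\label{Thm:distances}
Suppose that $r<N$, that $r/\log N\to\infty$, and that $\rho\binom N2\ge(1+\varepsilon)\bigl(rN-\binom{r+1}2\bigr)$. Then the distance matrix of $N$ generic points in $r$-space is uniquely reconstructible with probability $1-o(1)$.
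\end{Thm}

This is the density conjectured for rigidity by Krivelevich, Lew and Michaeli~\cite{KLM1}. Peled and Peleg~\cite{PP} obtained it for $\rho=o(N^{-1/2})$, and~\cite{KLM2} obtains it up to a constant factor.

\subsection{Sharpness and the logarithmic term}
Fewer than $D=\dim\X_r$ samples never suffice, so the leading constant in~\eqref{eq:samples} is optimal.

The function $(ce^{1-c})^r$ in Theorem~\ref{Thm:classes}(i) is optimal as well. Fix $\alpha>0$ and $c>1$, and consider $(a\times b)$ matrices in the standard basis, with $a=\lceil e^{\alpha r}\rceil$, $b=r^2$ and $r\to\infty$. Then $D/n\sim r/b$ and $\log D\sim\alpha r$. At the rate $\rho=cD/n$, our bound tends to zero if $c-1-\log c>\alpha$. Conversely, each row needs at least $r$ observed entries. The rows fail this requirement independently, each with probability $\exp(-(1+o(1))\,r(c-1-\log c))$. So reconstruction fails with high probability if $c-1-\log c<\alpha$.

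The logarithm is thus needed only for the last few coordinates. Say that a coordinate is \emph{determined} by $S$ if it takes finitely many values on a generic fiber of $\Omega|_{\X_r}$.

\begin{Thm}\label{Thm:partial}
Let $\X$ be an isotropic irreducible cone, let $D=\dim\X_r$, and let $0<\rho=cD/n<1$. Let $\varphi$ be the probability that a uniformly random coordinate is determined by $S$, given that it is not observed. Then
\[
\varphi\ge1-(ce^{1-c})^r\quad\text{if }c\ge1,\qquad\qquad
\varphi\le\frac{e}{(1-c)\sqrt r}\quad\text{if }c<1.
\]
\end{Thm}

As $r\to\infty$, however slowly, every fixed proportion in $(0,1)$ of the unobserved coordinates therefore has the same threshold $D/n$. This answers the last question of~\cite{KT} for these signal spaces.

Finally, ``finitely'' cannot be replaced by ``uniquely'' in Theorem~\ref{Thm:main}. The cone over the curve $(1,z,z^2,z^4,\dots,z^{2n-4})$ satisfies Theorem~\ref{Thm:classes}(ii) with $m=\lfloor n/2\rfloor$. But the substitution $z\mapsto-z$ in an atom goes unnoticed unless the second coordinate is observed.

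\section{Intrinsic Coherence and Signal Reconstruction}
\subsection{Intrinsic Coherence and Its Bounds}
Tangent spaces are regarded as linear subspaces of $\CC^n$. We recall from~\cite{KT} that $\coh(H)=\max_i\|P_He_i\|^2$ for a linear space $H$ with orthogonal projector $P_H$, and that $\coh(\Y)=\inf_{y\in\Sm(\Y)}\coh(T_y\Y)$.

\begin{Def}\label{Def:tN}
Let $\Y\subseteq\CC^n$ be an irreducible variety and $K$ a linear subspace. Put
\[t_\Y(K)=\min_{y\in\Sm(\Y)}\dim(T_y\Y\cap K),\]
so that $\eta(\Y)=\max_{K\neq0}t_\Y(K)/\dim K$. The minimum is attained on a dense open subset of $\Y$, over which the spaces $T_y\Y\cap K$ form a vector bundle. We write $N_\Y(K)\subseteq K$ for the linear span of the fibers of this bundle.
\end{Def}

By continuity, the fibers over any dense subset already span $N_\Y(K)$. For the same reason, a linear form which does not vanish on $N_\Y(K)$ does not vanish on a generic fiber.

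\begin{Prop}\label{Prop:eta}
Let $\Y\subseteq\CC^n$ be an irreducible variety. Then $\dim\Y/n\le\eta(\Y)\le1$. Moreover:
\begin{enumerate}
\item[(i)] If $\Y$ is isotropic, then $\eta(\Y)=\dim\Y/n$.
\item[(ii)] If $\Y$ is preserved by a diagonal group with distinct characters, then $\eta(\Y)\le\coh(\Y)$.
\end{enumerate}
\end{Prop}
\begin{proof}
Write $t=t_\Y$ and $\eta=\eta(\Y)$. The upper bound is clear, and $K=\CC^n$ gives the lower bound. For the rest we use the usual Harder--Narasimhan argument. Call $K$ \emph{tight} if $t(K)=\eta\dim K$. Intersecting with one generic tangent space shows that
\[t(K+K')+t(K\cap K')\ge t(K)+t(K').\]
Hence the sum of two tight spaces is tight, and there is a largest tight space $K_0\ne0$. It is preserved by every invertible linear map which preserves $\Y$.

In case (i) this forces $K_0=\CC^n$. In case (ii) it forces $K_0=\spn\{e_i\;;\;i\in A\}$ for some $A\subseteq[n]$. For every smooth point $y$, with $T=T_y\Y$, we then have
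\[
\eta|A|\le\dim(T\cap K_0)=\sum_{i\in A}\|P_{T\cap K_0}e_i\|^2\le|A|\coh(T).\qedhere
\]
\end{proof}

\begin{Rem}
No rate much below $\eta(\Y)$ works in all bases. Choose coordinates in which $K_0=\spn\{e_i\;;\;i\in A\}$. Finite reconstruction requires $|S\cap A|\ge\eta(\Y)|A|$, and by Markov's inequality this has probability at most $\rho/\eta(\Y)$.
\end{Rem}

For a tuple $\bx=(x_1,\dots,x_s)$ of smooth points of $\X$, put
\[T(\bx)=T_{x_1}\X+\dots+T_{x_s}\X.\]
Terracini's lemma~\cite{Zak} says that, for generic $\bx$, this is the tangent space of $\X_s$ at the generic point $x_1+\dots+x_s$. We abbreviate $t_{\X_s}$, $N_{\X_s}$ and $\eta(\X_s)$ to $t_s$, $N_s$ and $\eta_s$. By Terracini's lemma, all three are non-decreasing in $s$.

\begin{Prop}\label{Prop:secants}
The sequence $(\dim\X_s)/s$ is non-increasing. If $\dim\X_m=m\dim\X$, then $\eta_s\le s/m$ for all $s$.
\end{Prop}
\begin{proof}
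Take generic atoms $x_1,x_2,\dots$, and put $T_I=\sum_{a\in I}T_{x_a}\X$. The function $\dim T_I$ is submodular in $I$ and depends only on $|I|$. So $\dim\X_s$ is concave in $s$ and vanishes at $s=0$, which gives the first claim.

Under the hypothesis of the second claim, the sum $T_{[m]}$ is direct. Thus $T_I\cap T_{I'}=T_{I\cap I'}$ for $I,I'\subseteq[m]$. For fixed $K$ and generic atoms, the function $\dim(T_I\cap K)=t_{|I|}(K)$ is therefore supermodular. So $t_s(K)$ is convex for $0\le s\le m$, with $t_0(K)=0$, and
\[t_s(K)\le\frac sm\,t_m(K)\le\frac sm\dim K.\]
For $s>m$ the claim is trivial.
\end{proof}

\subsection{Exchanging a Sample for an Atom}
The following lemma is the geometric core of the paper. Comparisons of consecutive secant varieties go back at least to {\AA}dlandsvik's stationarity argument~\cite{Adl}, which Blomenhofer and Casarotti~\cite{BC} combined with irreducible group actions. The idea of trading rank against sampling rate appears, for matroid unions, in Alon et al.~\cite{Alon}. The matroids of secant varieties need not be matroid unions; see~\cite{MST}.

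\begin{Lem}\label{Lem:exchange}
Let $K\subseteq\CC^n$ be a linear subspace and $f$ a linear form. Then
\[N_s(K)\cap\ker f\ \subseteq\ N_{s+1}(K\cap\ker f).\]
\end{Lem}
\begin{proof}
Put $K'=K\cap\ker f$ and $N=N_{s+1}(K')$. For generic $\bx\in\X^s$ we have
\begin{equation}\label{eq:inN}
T(\bx)\cap K'\subseteq N_s(K')\subseteq N.
\end{equation}
If $f$ vanishes on $N_s(K)$, then $T(\bx)\cap K=T(\bx)\cap K'$ for generic $\bx$, and we are done.

Otherwise, for generic $\bx$ we can choose $v(\bx)\in T(\bx)\cap K$ with $f(v(\bx))=1$. We claim that $v(\bx)$ is generically constant modulo $N$. Take a generic pair $(\bx,\by)\in\X^s\times\X^s$, and replace the atoms one at a time:
\[\bz_a=(y_1,\dots,y_a,x_{a+1},\dots,x_s),\qquad 0\le a\le s.\]
Each $\bz_a$ is a generic $s$-tuple. For $a\ge1$, the atoms of $\bz_{a-1}$ and $\bz_a$ together form the generic $(s+1)$-tuple $\mathbf w_a=(y_1,\dots,y_a,x_a,\dots,x_s)$. The difference $v(\bz_{a-1})-v(\bz_a)$ lies in $T(\mathbf w_a)\cap K$ and is annihilated by $f$. So it lies in $T(\mathbf w_a)\cap K'\subseteq N$. Summing over $a$ gives $v(\bx)-v(\by)\in N$.

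Fix one $\by$ for which this holds for a dense open set of $\bx$. Together with~\eqref{eq:inN}, we get $T(\bx)\cap K\subseteq N+\CC v(\by)$ for generic $\bx$. Hence $N_s(K)\subseteq N+\CC v(\by)$. Since $f$ vanishes on $N$ and $f(v(\by))=1$, the lemma follows.
\end{proof}

Now let $Z_S=\ker\Omega$ be the space of vectors which vanish on $S$. By generic smoothness, $t_\Y(Z_S)$ is the dimension of a generic fiber of $\Omega|_\Y$. A coordinate is determined by $S$ exactly when it vanishes on $N_\Y(Z_S)$. Let $U_\Y(S)\subseteq[n]\setminus S$ be the set of coordinates which are not determined. Adding $i$ to $S$ lowers $t_\Y(Z_S)$ by one if $i\in U_\Y(S)$, and leaves it unchanged otherwise. For generic $y$, the space $T_y\Y\cap Z_S$ lies in the coordinate subspace indexed by $U_\Y(S)$. Thus
\begin{equation}\label{eq:corank}
t_\Y(Z_S)\le\eta(\Y)\,|U_\Y(S)|.
\end{equation}
Write $U_s=U_{\X_s}$, and let
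\[J_s(S)=\{j\in S\;;\;j\in U_s(S\setminus\{j\})\}\]
be the set of samples which, at rank $s$, are not determined by the other samples.

\begin{Prop}\label{Prop:key}
For every $S\subseteq[n]$ and every $s\ge1$,
\[(1-\eta_s)\,|J_s(S)|\ \le\ \kappa\,\eta_s\,|U_{s+1}(S)|,\qquad\text{where }\kappa=\coh(\spn\X).\]
\end{Prop}
\begin{proof}
Put $J=J_s(S)$ and $N=N_{s+1}(Z_S)$, and consider the linear space
\[L=N+\sum_{j\in J}N_s(Z_{S\setminus\{j\}}).\]
Apply Lemma~\ref{Lem:exchange} with $K=Z_{S\setminus\{j\}}$ and with $f$ the $j$-th coordinate. It shows that $N_s(Z_{S\setminus\{j\}})$ has dimension at most one modulo $N$. Hence $\dim L\le\dim N+|J|$.

Let $y\in\X_s$ be generic. For each $j\in J$, the space $T_y\X_s\cap Z_{S\setminus\{j\}}$ contains a vector whose $j$-th coordinate is one. These $|J|$ vectors lie in $T_y\X_s\cap L$. They are linearly independent, since their restrictions to $S$ are distinct unit vectors. Therefore
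\[|J|\le t_s(L)\le\eta_s\dim L\le\eta_s(\dim N+|J|).\]
Finally, $N$ lies in $\spn\X$ and is supported on $U_{s+1}(S)$, so
\[\dim N=\sum_{i\in U_{s+1}(S)}\|P_Ne_i\|^2\le\kappa\,|U_{s+1}(S)|.\qedhere\]
\end{proof}

\subsection{The Main Theorem}
For random $S$, the expected sizes of $J_s(S)$ and $U_s(S)$ are multiples of the same quantity. This turns Proposition~\ref{Prop:key} into a recursion.

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Put
\[u_s=\sum_{i=1}^n\Pr\bigl(i\in U_s(S\setminus\{i\})\bigr)\le n.\]
The event in the $i$-th term is independent of the event $i\in S$. Hence
\[\EE|J_s(S)|=\rho\,u_s,\qquad\EE|U_s(S)|=(1-\rho)\,u_s.\]
Taking expectations in Proposition~\ref{Prop:key} gives $(1-\eta_s)\rho\,u_s\le\kappa\eta_s(1-\rho)\,u_{s+1}$. Iterating, and using $u_R\le n$, we obtain
\begin{equation}\label{eq:ur}
u_r\le n\prod_{s=r}^{R-1}\theta_s,\qquad\text{where }\theta_s=\kappa\cdot\frac{\eta_s}{1-\eta_s}\cdot\frac{1-\rho}{\rho}.
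\end{equation}
Finite reconstruction fails exactly when $t_r(Z_S)\ge1$. By~\eqref{eq:corank}, this has probability at most $\EE\,t_r(Z_S)\le\eta_ru_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:classes}]
We may assume that $\rho<1$. Note that $\theta_s\le\eta_s/\rho$ whenever $\eta_s\le\rho$, and that a linear map preserving $\X$ preserves every $\X_s$.

Put $\delta=D/n$ in case (i) and $\delta=r/m$ in case (ii). In both cases, Propositions~\ref{Prop:eta} and~\ref{Prop:secants} give $\eta_s\le s\delta/r$ for all $s\ge r$. Since $\rho\ge c\delta$, we have $\theta_s\le s/(cr)$ for $r\le s\le cr$. Take $R=\lfloor cr\rfloor+1$. The function $\log(cr/s)$ is decreasing and non-negative on $[r,cr]$, so
\[
\sum_{s=r}^{\lfloor cr\rfloor}\log\frac{cr}{s}\ \ge\ \int_r^{cr}\log\frac{cr}{s}\,ds\ =\ r(c-1-\log c).
\]
Thus
\begin{equation}\label{eq:poisson}
\prod_{s=r}^{R-1}\theta_s\le(ce^{1-c})^r.
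\end{equation}
As $\eta_r\le\delta$, Theorem~\ref{Thm:main} gives (i) and (ii).

In case (iii), Proposition~\ref{Prop:eta} gives $\eta_s\le\eta_{r+t}\le\coh(\X_{r+t})\le\rho/c$ for $s\le r+t$. So $\theta_s\le1/c$ in this range, and we take $R=r+t$.
\end{proof}

To obtain~\eqref{eq:samples}, put $w=\sqrt{2\lambda/r}$ and $c=1+w+w^2/2$. Then $c\le e^w$, so $c-1-\log c\ge\lambda/r$.

\subsection{Reconstruction of a fraction of the coordinates}
The second bound in Theorem~\ref{Thm:partial} follows from the first by the area identity of coding theory, as used by Kudekar et al.~\cite{Kud}.

\begin{proof}[Proof of Theorem~\ref{Thm:partial}]
We have $\varphi=1-u_r/n$. For $c\ge1$, the claim follows from~\eqref{eq:ur} and~\eqref{eq:poisson}.

Now regard $\varphi$ as a non-decreasing function of $\rho$, and put $\delta=D/n$. The polynomial $\rho\mapsto\EE\,t_r(Z_S)$ has derivative $-u_r$. It equals $D$ at $\rho=0$ and vanishes at $\rho=1$. Hence $\int_0^1(1-\varphi)\,d\rho=\delta$, and so
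\[
\int_0^\delta\varphi\,d\rho=\int_\delta^1(1-\varphi)\,d\rho\le\delta\int_0^\infty(ze^{1-z})^r\,dz=\delta\,\frac{e^r\,r!}{r^{r+1}}\le\frac{e\,\delta}{\sqrt r}.
\]
For $c<1$, the left-hand side is at least $(1-c)\,\delta\,\varphi(c\delta)$.
\end{proof}

\section{Unique Reconstruction for Matrices, Distances, and Tensors}
\subsection{Isotropic Cones: Hilbert Functions}
We begin with a form of Karger's argument for random sampling in matroids~\cite{Karger}.

\begin{Lem}\label{Lem:decay}
Let $\ell$ be a non-increasing function from the subsets of $[n]$ to the non-negative integers, and let $\gamma>0$. Suppose that, for all $S$,
\[\ell(S)\le\gamma\cdot\#\{i\;;\;\ell(S\cup\{i\})<\ell(S)\}.\]
Then $\Pr(\ell(S)>0)\le\gamma n\,e^{-\rho/\gamma}$ at sampling rate $\rho$.
\end{Lem}
\begin{proof}
For $\rho<1$ we have
\[
\frac{d}{d\rho}\,\EE\,\ell(S)=\frac1{1-\rho}\,\EE\sum_{i\notin S}\bigl(\ell(S\cup\{i\})-\ell(S)\bigr)\le-\frac1\gamma\,\EE\,\ell(S).
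\]
Since $\ell(\emptyset)\le\gamma n$, integration and Markov's inequality give the claim.
\end{proof}

By~\eqref{eq:corank}, the lemma applies to $\ell(S)=t_\Y(Z_S)$ with $\gamma=\eta(\Y)$. For uniqueness we need a function which also detects finite ambiguities. We control it by Hilbert functions. For a set $A$ in a vector space, let $h_A(k)$ be the dimension of the space of functions on $A$ given by polynomials of degree at most $k$.

\begin{Prop}\label{Prop:BL}
Let $\Y\subseteq\CC^n$ be an isotropic cone, and let $\pi:\CC^n\to\CC^m$ be any surjective linear map. Then, for all $k\ge0$,
\[h_{\pi(\Y)}(k)\ \ge\ h_\Y(k)^{m/n}.\]
\end{Prop}

The proof is in the Appendix.

\begin{proof}[Proof of Theorem~\ref{Thm:unique}]
Let $X_1,\dots,X_n\in\CC(\Y)$ be the coordinate functions, and let $F_S=\CC(X_i\;;\;i\in S)$. Unique reconstruction is equivalent to $F_S=\CC(\Y)$. Put $A(S)=\{i\;;\;X_i\notin F_S\}$. Let $\ell(S)$ be the largest length $L$ of a sequence $i_1,\dots,i_L$ with
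\[X_{i_a}\notin F_{S\cup\{i_1,\dots,i_{a-1}\}}\qquad\text{for }1\le a\le L.\]
Then $\ell(S)=0$ exactly when reconstruction is unique. Adding $i$ to $S$ lowers $\ell$ if $i\in A(S)$, and leaves it unchanged otherwise. By Lemma~\ref{Lem:decay}, it suffices to show that
\begin{equation}\label{eq:chain}
\ell(S)\le B(\Y)\,|A(S)|/n.
\end{equation}

Write $h=h_\Y$ and $d=\dim\Y$. Choose $k\ge0$ so that $h(k)2^{-k/2}$ is maximal, which is possible because $h$ grows polynomially. Since $h(0)=1$, this gives
\begin{equation}\label{eq:k}
h(k)\ge2^{k/2},\qquad h(k+L)\le2^{L/2}h(k)\quad\text{for all }L\ge0.
\end{equation}
Chardin's bound~\cite{Chardin} states that $h(k)\le\deg\Y\cdot\binom{k+d}{d}$. Also $\binom{k+d}{d}z^k(1-z)^d\le1$ for $0<z<1$. With $z=2^{-1/4}$ we have $1-z>1/8$, and so
\[
\log_2h(k)\le\log_2\deg\Y+\frac k4+3d\le\log_2\deg\Y+\frac12\log_2h(k)+3d.
\]
Therefore $\log_2h(k)\le B(\Y)/2$.

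Take a sequence $i_1,\dots,i_L$ as above with $L=\ell(S)$. By induction on $L$, the $2^L$ square-free monomials in $X_{i_1},\dots,X_{i_L}$ are linearly independent over $F_S$. Let $\pi$ be the projection onto the coordinates outside $A(S)$. All polynomials in these coordinates lie in $F_S$. Multiplying those of degree at most $k$ by the square-free monomials gives
\[2^L\,h_{\pi(\Y)}(k)\le h(k+L).\]
By Proposition~\ref{Prop:BL} and~\eqref{eq:k}, it follows that
\[2^L\,h(k)^{1-|A(S)|/n}\le2^{L/2}h(k).\]
Thus $L\le2\,(|A(S)|/n)\log_2h(k)$, which proves~\eqref{eq:chain}.
\end{proof}

\subsection{Matrices and Distance Matrices: Quadratic Atoms}
For distance measurements, the next statement is Jord\'an's theorem that rigidity in dimension $r+1$ implies global rigidity in dimension $r$~\cite{Jordan}. We need it for arbitrary linear measurements. The proof is modeled on the stress arguments of Connelly~\cite{Connelly} and Garamv\"olgyi~\cite{Gar}.

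\begin{Prop}\label{Prop:quadratic}
Let $\X$ be quadratic, and let $\pi$ be a linear map which is generically finite on $\X_{r+1}$. Then a generic $x\in\X_r$ is the only point of $\X_r$ with image $\pi(x)$.
\end{Prop}
\begin{proof}
Let $\X$ be parameterized by $u\mapsto\beta(u,u)$, where $\beta:\CC^m\times\CC^m\to\CC^n$ is symmetric and bilinear. Put $K=\ker\pi$. Take $x=\sum_{a=1}^r\beta(u_a,u_a)$ with generic $u_a$, and let
\[T=T_x\X_r=\sum_{a=1}^r\beta(u_a,\CC^m).\]
By hypothesis and Terracini's lemma,
\begin{equation}\label{eq:quad}
\bigl(T+\beta(w,\CC^m)\bigr)\cap K=0\qquad\text{for generic }w\in\CC^m.
\end{equation}
In particular, $\pi$ is generically finite on $\X_r$.

There is a dense open subset of $\X_r$ whose points $y$ have the following properties: $y$ is smooth, $y$ has the form $\sum_{a=1}^r\beta(u_a',u_a')$, and $\pi(T_y\X_r)$ is the tangent space of $\overline{\pi(\X_r)}$ at $\pi(y)$. The image of its complement has dimension less than $\dim\overline{\pi(\X_r)}$. So every $y\in\X_r$ with $\pi(y)=\pi(x)$ has these properties, and hence $T_y\X_r\subseteq T+K$.

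For such $y$ and any $w$, the vector $\beta(u_a',w)$ is tangent to $\X_r$ at $y$, so it lies in $T+K$. It also lies in $\beta(w,\CC^m)$. By~\eqref{eq:quad}, it lies in $T$ for generic $w$, and therefore for all $w$. Taking $w=u_a'$ and summing over $a$ shows that $y\in T$. Since also $x\in T$, we get $y-x\in T\cap K=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sharpunique}(i)]
Apply Theorem~\ref{Thm:classes}(i) at rank $r+1$, and then Proposition~\ref{Prop:quadratic}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{Thm:matrices} and~\ref{Thm:distances}]
The rank-one matrices are the image of the quadratic map $(u,v)\mapsto uv^\top$. They are preserved by the irreducible action of $\mathrm{GL}_a\times\mathrm{GL}_b$, and $\dim\X_r=r(a+b-r)$.

For distance matrices, the atoms are the vectors $\bigl((u_i-u_j)^2\bigr)_{i<j}$ with $u\in\CC^N$. The forms $(u_i-u_j)^2$ are a basis of the quadratic forms on $\CC^N/\CC(1,\dots,1)$. So $\X$ is the cone of squares in $\Sym^2\CC^{N-1}$, on which $\mathrm{GL}_{N-1}$ acts irreducibly. Here $\dim\X_r=rN-\binom{r+1}2$.

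In both cases $\log D'=o(r)$, and $D'\le(1+1/r)\dim\X_r$ by Proposition~\ref{Prop:secants}. For large $r$, Theorem~\ref{Thm:sharpunique}(i) therefore applies with $c=1+\varepsilon/2$, and its bound tends to zero.
\end{proof}

\subsection{Tensors: Non-Defective Atoms}
We use the identifiability theorem of Massarenti and Mella, as Hamaguchi and Tanigawa~\cite{HT} do for tensors of fixed rank in the standard basis. In the language of cones it reads as follows.

\begin{Prop}[{\cite[Theorem~1.5]{MM}}]\label{Prop:MM}
Let $\X'$ be an irreducible cone with non-degenerate Gauss map, such that $\dim\X'_{r+1}=(r+1)\dim\X'$. Then the sum map $(\X')^r\to\X'_r$ has degree $r!$.
\end{Prop}

The cited statement is that a generic point of $\X_r'$ lies in a unique linear space spanned by $r$ atoms. By the trisecant lemma~\cite{CC}, that space contains no further atoms up to scaling, which gives the form above.

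It remains to see that sampling keeps the Gauss map non-degenerate. Let $\tau\X$ be the closure of the union of the tangent spaces at smooth points of $\X$. It is an irreducible cone of dimension at most $2\dim\X$, and it is isotropic if $\X$ is.

\begin{Lem}\label{Lem:gauss}
Suppose that $\X$ has non-degenerate Gauss map, and that the linear map $\pi$ is generically finite on $\tau\X$. Then $\overline{\pi(\X)}$ has non-degenerate Gauss map.
\end{Lem}
\begin{proof}
Let $d=\dim\X$, and let $\psi(z)$ be a local analytic parameterization of $\X$ by an open subset of $\CC^d$. Fix a generic $z$, and put $T=d\psi_z(\CC^d)$ and $Q=d^2\psi_z$. The differential of the map $z\mapsto T_{\psi(z)}\X$ has kernel
\[\{v\in\CC^d\;;\;Q(v,w)\in T\text{ for all }w\}.\]
The Gauss map is non-degenerate exactly when this kernel is the radial line.

The map $(z,w)\mapsto d\psi_z(w)$ parameterizes $\tau\X$. So, for generic $w$, the space $T+Q(\CC^d,w)$ is a generic tangent space of $\tau\X$, and $\pi$ is injective on it. In particular, $\pi\circ\psi$ is a local parameterization of $\overline{\pi(\X)}$. Suppose that $\pi Q(v,w)\in\pi(T)$ for all $w$. By injectivity, $Q(v,w)\in T$ for generic $w$, and hence for all $w$. So the kernels for $\psi$ and $\pi\circ\psi$ coincide.
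\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:sharpunique}(ii)]
Write $B=B(\X)$, and consider three events:
\begin{enumerate}
\item[(a)] $\X_{r+1}$ is finitely reconstructible;
\item[(b)] $\X$ is uniquely reconstructible;
\item[(c)] $\tau\X$ is finitely reconstructible.
\end{enumerate}
By Theorem~\ref{Thm:classes}(i), event (a) fails with probability at most $D'(ce^{1-c})^{r+1}$. By Theorem~\ref{Thm:unique}, event (b) fails with probability at most $Be^{-\rho n/B}$. The same bound holds for (c) by Lemma~\ref{Lem:decay} and~\eqref{eq:corank}, because $\eta(\tau\X)=\dim(\tau\X)/n\le B/n$.

Assume that all three events hold, and put $\X'=\overline{\Omega(\X)}$, so that $\X_s'=\overline{\Omega(\X_s)}$ for all $s$. By (a) and (b), we have $\dim\X'_{r+1}=(r+1)\dim\X'$. By (c) and Lemma~\ref{Lem:gauss}, Proposition~\ref{Prop:MM} applies to $\X'$. Together with (b), it shows that the composite
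\[\X^r\longrightarrow(\X')^r\longrightarrow\X'_r\]
has degree $r!$. The same map factors as $\X^r\to\X_r\to\X_r'$. Here the first arrow has degree at least $r!$, since the summands can be permuted. So the second arrow has degree one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:tensors}]
The atoms form the cone over a Segre, Veronese or Grassmann variety. These cones are isotropic, and their projectivizations are smooth. Blomenhofer and Casarotti~\cite{BC} prove that an isotropic irreducible cone of dimension $d$ in $\CC^n$ satisfies $\dim\X_s=sd$ for all $s\le n/d-d$. So Theorem~\ref{Thm:sharpunique}(ii) applies, with $c=1+\varepsilon/2$ for large $r$.

Since $\X$ is parameterized by polynomials of degree $k$, B\'ezout's theorem gives $\deg\X\le k^d$. Thus $B(\X)\le C_kd$ with $C_k=12+4\log_2k$. The failure probability is at most
\[(r+1)\,d\,(ce^{1-c})^{r+1}+2C_k\,d\,e^{-r/C_k},\]
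which tends to zero when $r/\log d\to\infty$.
\end{proof}

\section{Conclusion}
For sums of more than logarithmically many isotropic atoms, finite reconstruction from random coordinates of any basis needs asymptotically no more samples than reconstruction from generic linear measurements.

Our results concern exact observations of generic signals. They give neither an efficient algorithm nor a bound on the effect of noise, and any such bound would have to depend on the conditioning of the basis. We have proved uniqueness at the sharp density only for the two classes in Theorem~\ref{Thm:sharpunique}. Whether it holds for all isotropic atoms with $\log\deg\X=O(\dim\X)$ remains open.

\appendix
\section{Hilbert Functions of Projections}
We derive Proposition~\ref{Prop:BL} from an entropy inequality of Berta, Sutter and Walter.

A \emph{state} on a Hilbert space is a positive operator $\sigma$ of trace one, and its entropy is $H(\sigma)=-\operatorname{tr}\sigma\log\sigma$. A state supported on a subspace of finite dimension $p$ has entropy at most $\log p$, with equality for the normalized projector. If $E'$ is a subspace of a Euclidean space $E$, then $L^2(E)=L^2(E')\otimes L^2(E'^\perp)$. For a state $\sigma$ on $L^2(E)$, we write $\sigma_{E'}$ for its partial trace over the second factor.

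\begin{Prop}[{\cite[Proposition~III.4]{BSW}}]\label{Prop:BSW}
Let $E_1,\dots,E_l$ be subspaces of a finite-dimensional Euclidean space $E$, and let $q_j\ge0$ satisfy $\sum_jq_jP_{E_j}=\operatorname{id}$. Then every state $\sigma$ on $L^2(E)$ with finite second moments satisfies
\[H(\sigma)\le\sum_jq_jH(\sigma_{E_j}).\]
\end{Prop}

We need this for complex subspaces. For a finite-dimensional Hermitian space $V$, let $\Fock(V)$ be the Fock space, that is, the Hilbert space completion of $\bigoplus_{i\ge0}\Sym^iV$. For a complex subspace $W\subseteq V$, multiplication gives a unitary identification $\Fock(V)=\Fock(W)\otimes\Fock(W^\perp)$. We again write $\sigma_W$ for the partial trace over the second factor.

\begin{Lem}\label{Lem:fock}
Let $W_j\subseteq V$ be complex subspaces, and let $q_j\ge0$ satisfy $\sum_jq_jP_{W_j}=\operatorname{id}$. If the state $\sigma$ is supported on $\bigoplus_{i\le k}\Sym^iV$, then $H(\sigma)\le\sum_jq_jH(\sigma_{W_j})$.
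\end{Lem}
\begin{proof}
Let $E$ and $E_j$ be the real Euclidean spaces underlying $V$ and $W_j$. Expansion in Hermite functions identifies $L^2(E)$ with $\Fock(E\otimes_\RR\CC)$, compatibly with orthogonal decompositions of $E$. The eigenspaces of the complex structure give orthogonal decompositions
\[E\otimes_\RR\CC=V\oplus\overline V,\qquad E_j\otimes_\RR\CC=W_j\oplus\overline{W_j}.\]
Let $\omega$ be the rank-one state on $\Fock(\overline V)$ supported on $\Sym^0\overline V$. The state $\sigma\otimes\omega$ on $L^2(E)$ is supported on the span of finitely many Hermite functions, so it has finite second moments. Its entropy is $H(\sigma)$. Its reduction to $E_j$ is the tensor product of $\sigma_{W_j}$ with a rank-one state, and so has entropy $H(\sigma_{W_j})$. Now apply Proposition~\ref{Prop:BSW}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:BL}]
We may assume that $m\ge1$. Put $V=\CC^n$. The stabilizer of $\Y$ in $\mathrm{GL}(V)$ is an algebraic group with a faithful irreducible representation, so it is reductive. A maximal compact subgroup $G$ is therefore Zariski dense in it, and acts irreducibly on $V$. Give $V$ a $G$-invariant Hermitian product. The number $h_{\pi(\Y)}(k)$ depends on $\pi$ only through its kernel, so we may take $\pi=P_W$ with $W=(\ker\pi)^\perp$.

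By Schur's lemma, the average of $P_{gW}$ over $g\in G$ is $(m/n)\operatorname{id}$. By Carath\'eodory's theorem, there are finitely many $g_j\in G$ and $q_j\ge0$ with
\[\sum_jq_jP_{g_jW}=\operatorname{id},\qquad\sum_jq_j=\frac nm.\]

Consider the finite-dimensional spaces
\begin{align*}
M&=\spn\{y^i\;;\;y\in\Y,\ 0\le i\le k\}\subseteq\Fock(V),\\
M'&=\spn\{w^i\;;\;w\in\pi(\Y),\ 0\le i\le k\}\subseteq\Fock(W).
\end{align*}
The degree $i$ part of $M$ is dual to the space of forms of degree $i$ restricted to $\Y$. Since $\Y$ is a cone, this gives $\dim M=h_\Y(k)$. Likewise $\dim M'=h_{\pi(\Y)}(k)$.

Let $\sigma$ be the normalized projector onto $M$, so that $H(\sigma)=\log h_\Y(k)$. Write $y=\pi(y)+y'$ with $y'\in W^\perp$, and expand $y^i$ by the binomial theorem. This shows that $M\subseteq M'\otimes\Fock(W^\perp)$. Hence $\sigma_W$ is supported on $M'$, and $H(\sigma_W)\le\log h_{\pi(\Y)}(k)$.

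Finally, $G$ acts unitarily on $\Fock(V)$ and preserves $M$. So $H(\sigma_{gW})=H(\sigma_W)$ for all $g\in G$. Lemma~\ref{Lem:fock} now gives
\[
\log h_\Y(k)=H(\sigma)\le\sum_jq_jH(\sigma_{g_jW})=\frac nm\,H(\sigma_W)\le\frac nm\,\log h_{\pi(\Y)}(k).\qedhere
\]
\end{proof}

\end{document}
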